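# A Short Proof of the Regret Bound for Correlation-Aware Bandits with Surrogate Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sridhar, Singh, Mahdavi and Narayanan state a best-of-both-worlds regret bound for contextual bandits in which a feedback graph reveals biased surrogate rewards. We give a one-page proof of this rate under their assumptions. Their coupled algorithm, CABS-C, has expected regret at most $(6+\ln T)\sqrt{\alpha T\,\mathrm{Reg}_{\mathrm{Sq}}}$, with no dependence on the surrogate noise or the number of arms. The proof draws a random threshold and observes every arm whose estimated gap is below it with probability at least $1/(2\alpha)$. For their decoupled algorithm, CABS-D, the theorem is false as printed. We give a counterexample, and we prove the claimed bounds for the same two experts under a simpler master.

## 1 Introduction

A router for large language models (LLMs) sends each query to one of $K$ models and learns only how that model performed. An offline predictor can estimate how related models would have done, although its estimates may be biased. Sridhar et al. [1] model this as a contextual bandit in which a directed graph, of independence number at most $\alpha$, determines which *surrogate rewards* are revealed.

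They analyze two algorithms in terms of the error $\mathrm{Reg}_{\mathrm{Sq}}$ of a regression solver and the surrogate noise level $\varepsilon_n$. For the coupled algorithm CABS-C, their Theorem 4.7 states regret $\widetilde O(\sqrt{\alpha T\,\mathrm{Reg}_{\mathrm{Sq}}}+\varepsilon_n\sqrt{\alpha KT})$. The decoupled algorithm CABS-D runs a master over two experts, SquareCB and CABS-C, with regrets $R_1$ and $R_2$. For it, their Theorem 4.9 states

$$\mathbb E[\mathrm{Reg}_T]\le O\big(\min\{R_1+\Gamma_1,\ R_2+\Gamma_2\}\big),\tag{1}$$

where $\Gamma_1$ and $\Gamma_2$ are $\sqrt{KT}$ and $\sqrt{\alpha T}$ times logarithmic factors, and

$$\mathbb E[\mathrm{Reg}_T]\le\widetilde O\Big(\min\Big\{\sqrt{KT\,\mathrm{Reg}_{\mathrm{Sq}}},\ \sqrt{\alpha T\,\mathrm{Reg}_{\mathrm{Sq}}}+\varepsilon_n\sqrt{\alpha KT}\Big\}\Big).\tag{2}$$

Their argument combines a nonlinear minimax calculation, an imported graph inequality, a bias decomposition, martingale concentration and a second-order analysis of the master. We ask:

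> *How little is needed to prove these bounds, and for which algorithms do they hold?*

**Contributions.**

- We prove Theorem 4.7 of [1] in a stronger form, without the noise term. Hence CABS-C alone satisfies (2). The only outside theorem used is von Neumann's minimax theorem for finite matrices.
- The main step is a new, short proof of the one-round exploration bound for directed graphs with self-loops. It also removes $K$ from the logarithm in the known bound.
- We show that the printed CABS-D attains the first branch of (2) but violates both (1) and (2). Theorem 4.9 of [1] therefore cannot be proved as written.
- We repair that theorem by using two-armed Exp3 as the master. One setting of a mixing parameter gives (1) with overhead $2\sqrt T$, and another gives (2).

## 2 Related Work

**Contextual bandits with graph feedback.** The reduction to regression comes from SquareCB [2] and the decision-estimation framework [3]. The closest earlier proof is that of Zhang et al. [4, Theorem 3.2], which [1] follows. It bounds the one-round objective by $O(\alpha\log(K\gamma)/\gamma)$, and it too would give a noise-free bound under Assumption 2 below.

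That proof applies Sion's theorem to a quadratic-over-linear objective, mixes the dual strategy with the uniform distribution, and estimates the resulting terms. It then invokes the ratio lemma of Alon et al. [5, Lemma 5], which itself rests on a directed Turán-type inequality. Our proof needs no convexity check, no smoothing and no ratio lemma. It uses one greedy deletion and one integral.

**Domination and inverse gap weighting.** Lemma A.1 is the theorem of Harutyunyan, Le, Newman and Thomassé [6] that fractional domination is at most twice the independence number. We include a condensed form of their duality proof. Our threshold distribution is modeled on inverse gap weighting [7, 2]. Related sampling rules appear in [4] for undirected and inventory graphs, and in [8] on a greedy independent set. Dominating the plausible arms is also familiar from arm elimination [9]. What we add is the averaging of fractional dominating distributions over a random gap threshold, which we have not seen elsewhere.

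**Expert aggregation.** Our master and its analysis are those of Exp3 [10, 11]. A master can starve an expert of data, the difficulty addressed by Corral [12]. Here a fixed floor on one expert's weight suffices.

## 3 Problem Setting

There are $K\ge2$ arms and $T$ rounds. In round $t$ the learner sees a context $x_t$ and a directed graph $G_t$ on $[K]$. As in [1], every vertex has a self-loop, and every set of pairwise non-adjacent vertices has size at most $\alpha\le K$. Write $N_t(i)=\{j:i\to j\}$.

The learner draws $i_t$ from a distribution $q_t$ and receives $r_{t,i_t}\in[0,1]$. For each $j\in N_t(i_t)$ it also sees a surrogate

$$s_{t,j}=f^\star(x_t,j)+b_j+\xi_{t,j}\in[0,1].$$

Here $f^\star$ is the mean reward, $b_j$ is an unknown bias, and $\xi_{t,j}$ is centered noise with $|\xi_{t,j}|\le\varepsilon_n$.

Let $f_t=(f^\star(x_t,i))_{i\in[K]}$. For a distribution $p$ on the arms, put

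$$\rho_t(p)=\max_a f_{t,a}-\langle p,f_t\rangle,\qquad W_j(p)=\sum_{i:\,i\to j}p_i .$$

Thus $W_j(p)\ge p_j$ is the probability of observing arm $j$ in the current graph. The expected regret is $\mathbb E[\mathrm{Reg}_T]=\mathbb E\sum_t\rho_t(q_t)$.

## 4 The Algorithms and Their Regret

We first analyze the coupled algorithm and then derive the guarantee for the decoupled one. The proofs are in Appendix A.

### 4.1 The coupled algorithm

For a graph $G$, predictions $v\in\mathbb R^K$ and a parameter $\gamma>0$, define

$$\phi_\gamma(p;v,G)=\sup_{a\in[K],\ f\in\mathbb R^K}\Big\{f_a-\langle p,f\rangle-\frac\gamma4\sum_jW_j(p)(f_j-v_j)^2\Big\}.$$

This is a supremum of affine functions of $p$, so it attains its minimum on the simplex.

> **Algorithm 1 (CABS-C [1]).** In round $t$:
> 1. Obtain predictions $v_t=\hat f_t(x_t,\cdot)$ from the regression solver.
> 2. Draw $i_t$ from a minimizer $p_t$ of $\phi_\gamma(\cdot\,;v_t,G_t)$.
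> 3. Give the solver a label for every $j\in N_t(i_t)$.

The labels in [1] are de-biased and importance weighted. Their form is irrelevant here, because the second assumption below holds for all labels. These are Assumptions 4.1 and 4.2 of [1].

**Assumption 1 (Realizability).** Given the past, $x_t$ and $G_t$, the reward of arm $i$ has mean $f^\star(x_t,i)$, where $f^\star$ belongs to the solver's class $\mathcal F$.

**Assumption 2 (Regression oracle).** For every sequence of labeled sets $\mathcal O_t\subseteq[K]$ given to the solver,
$$\sum_{t=1}^T\sum_{j\in\mathcal O_t}(f_{t,j}-v_{t,j})^2\le\mathrm{Reg}_{\mathrm{Sq}}.$$

We take the upper bound $\mathrm{Reg}_{\mathrm{Sq}}$ to be at least $1$. We take predictions in $[0,1]$, as in [1, Appendix D]; Remark A.4 shows that this can be dropped.

**Lemma 1 (One round).** If the entries of $v$ lie in an interval of length $B$, then
$$\min_p\phi_\gamma(p;v,G)\le\frac\alpha\gamma\Big(3+2\ln\Big(1+\frac{B\gamma}{2\alpha}\Big)\Big).$$

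**Theorem 2.** Under Assumptions 1 and 2, CABS-C with $\gamma=\sqrt{\alpha T/\mathrm{Reg}_{\mathrm{Sq}}}$ satisfies
$$\mathbb E[\mathrm{Reg}_T]\le U:=(6+\ln T)\sqrt{\alpha T\,\mathrm{Reg}_{\mathrm{Sq}}}.$$

Since $\alpha\le K$, this bound is within a logarithmic factor of the smaller branch of (2).

**Corollary 3.** CABS-C satisfies Theorem 4.7 of [1] and the bound (2). If each $G_t$ is a disjoint union of cliques of size $m+1$, its regret is $\widetilde O\big(\sqrt{KT\,\mathrm{Reg}_{\mathrm{Sq}}/(m+1)}\big)$.

**On bias and noise.** Assumption 2 measures error against the true means, so it already accounts for any harm done by the surrogates. This is why no separate bias analysis is needed. It also makes the assumption strong, and Appendix B treats a weaker one.

### 4.2 The decoupled algorithm

CABS-D has two experts, each with a solver satisfying Assumption 2. Expert 2 is CABS-C, tuned as in Theorem 2. Expert 1 is SquareCB, whose solver sees only the played arm. It selects an arm with the highest prediction and gives every other arm $i$ probability $1/(K+\gamma_1\Delta_i)$, where $\Delta_i$ is the predicted gap. The selected arm receives the remaining mass. The tuning in [1] is $\gamma_1=\sqrt{KT/(\mathrm{Reg}_{\mathrm{Sq}}+\ln(2/\delta))}$, with $\delta\in(0,1)$.

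Let $p_{t,m}$ be the proposal of expert $m$. As in the proof in [1], let $R_m=\mathbb E\sum_t\rho_t(p_{t,m})$.

The printed master keeps a weight, initially $1$, for each pair $(m,h)$, where $h$ ranges over a finite grid of positive numbers. It plays $q_t=\mu_{t,1}p_{t,1}+\mu_{t,2}p_{t,2}$, where $\mu_{t,m}$ is expert $m$'s share of the total weight. It then multiplies weight $(m,h)$ by $\exp(-\eta_t\hat\ell_{t,m,h})$, with a common rate $\eta_t>0$ and

$$\hat\ell_{t,1,h}=\frac{\ell_{t,i_t}\,p_{t,1,i_t}}{q_{t,i_t}+h},\qquad \hat\ell_{t,2,h}=\sum_{j\in N_t(i_t)}\frac{\ell_{t,j}\,p_{t,2,j}}{W_j(q_t)+h}.$$

Here $\ell_{t,i_t}=1-r_{t,i_t}$, while $\ell_{t,j}=1-s_{t,j}$ for $j\ne i_t$. The analysis in [1, Appendix F.3] treats these surrogate losses as true losses. Their bias can keep the master on the worse expert.

**Proposition 4.** For the printed CABS-D, with any grid:

(a) $\mathbb E[\mathrm{Reg}_T]=\widetilde O(\sqrt{KT\,\mathrm{Reg}_{\mathrm{Sq}}})$.

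(b) For all $T\ge K\ge2$ there is an instance with $\alpha=1$, $\varepsilon_n=0$ and $\mathrm{Reg}_{\mathrm{Sq}}=1$ on which $R_2\le(6+\ln T)\sqrt T$ but $\mathbb E[\mathrm{Reg}_T]\ge\sqrt{KT}/16$.

At $K=T$ the regret in (b) is linear, whereas (1) and (2) both promise $\widetilde O(\sqrt T)$. The following repair keeps both experts and scores them by true rewards. It has no grid, no implicit exploration and no adaptive rate.

> **Algorithm 2 (CABS-D, repaired).** Fix $\kappa\in[0,1]$ and $\eta=1/\sqrt T$. Start with $w_1=w_2=1$. In round $t$:
> 1. Set $\pi_{t,1}=(1-\kappa)p_{t,1}+\kappa p_{t,2}$ and $\pi_{t,2}=p_{t,2}$.
> 2. Draw $m_t$ with probabilities $\mu_{t,m}=w_m/(w_1+w_2)$, then draw $i_t\sim\pi_{t,m_t}$.
> 3. Give SquareCB the true reward, and give CABS-C the feedback on $N_t(i_t)$.
> 4. Multiply $w_{m_t}$ by $\exp(-\eta(1-r_{t,i_t})/\mu_{t,m_t})$.

**Theorem 5.** Under Assumptions 1 and 2, Algorithm 2 satisfies:

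(a) For $\kappa=0$, $\ \mathbb E[\mathrm{Reg}_T]\le\min\{R_1,R_2\}+2\sqrt T$. This implies (1).

(b) For $\kappa=\frac12$, $\ \mathbb E[\mathrm{Reg}_T]\le2U+2\sqrt T$. This implies (2).

One may instead read $R_1$ and $R_2$ in (1) as the experts' stand-alone guarantees, which is how [1] passes from (1) to (2). On that reading $\kappa=\frac12$ gives both bounds, up to the logarithms hidden in those guarantees.

## 5 Conclusion and Limitations

Under the assumptions of [1], the best-of-both-worlds rate follows from a covering lemma, a random threshold and the AM–GM inequality. The theorem for CABS-C holds in a stronger form. The theorem for CABS-D needs a different master, and with $R_1,R_2$ measured along the run we obtain its two bounds at different values of $\kappa$. Assumption 2 is a substantial hypothesis, as Appendix B explains.

## Appendix A: The Technical Proofs

### A.1 The coupled algorithm

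**Proof sketch.** By playing only inside a set of arms, we can observe each of its members with probability at least $1/(2\alpha)$. We apply this to the arms whose predicted gap is below a random threshold. The threshold is usually small, so little reward is lost. Its tail is heavy enough that every arm is still observed in inverse proportion to its gap.

**Lemma A.1 (Covering [6]).** For every nonempty $S\subseteq[K]$ there is a distribution $u^S$ on $S$ with $W_a(u^S)\ge1/(2\alpha)$ for all $a\in S$.

*Proof.* Let $N^+(i)$ and $N^-(i)$ be the out- and in-neighborhoods of $i$ within $S$. Both contain $i$. Von Neumann's theorem says that $\max_u\min_y u^\top Ay=\min_y\max_u u^\top Ay$ for every real matrix $A$, where $u$ and $y$ range over distributions. For the adjacency matrix of $S$ this reads
$$\max_u\min_{a\in S}W_a(u)=\min_y\max_{i\in S}y(N^+(i)).$$
Fix $y$ and put $\lambda=\max_i y(N^+(i))$. We must show that $\lambda\ge1/(2\alpha)$.

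Every nonempty $X\subseteq S$ contains an $i$ with $y(X\cap N^-(i))\le y(X\cap N^+(i))$. This is trivial if $y(X)=0$. Otherwise, multiply each side by $y_i$ and sum over $i\in X$: both sums equal $\sum y_iy_j$ over the edges $i\to j$ inside $X$.

Starting from $X=S$, pick such an $i$, delete it and all its neighbors, and repeat until $X$ is empty. Each step deletes mass at most $2\lambda$. The picked vertices are pairwise non-adjacent, so there are at most $\alpha$ steps. Hence $1\le2\alpha\lambda$. ∎

**Lemma A.2 (AM–GM).** Let $\Delta_i=\max_jv_j-v_i$. If $W_j=W_j(p)>0$ for every $j$, then
$$\phi_\gamma(p;v,G)\le\langle p,\Delta\rangle+\frac1\gamma+\max_a\Big(\frac1{\gamma W_a}-\Delta_a\Big).$$

*Proof.* Fix $a$ and $f$. Put $e=f-v$ and $z_j=\mathbf 1\{j=a\}-p_j$. Then
$$f_a-\langle p,f\rangle=\langle p,\Delta\rangle-\Delta_a+\sum_jz_je_j,\qquad z_je_j-\frac\gamma4W_je_j^2\le\frac{z_j^2}{\gamma W_j}.$$
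Since $z_j^2\le\mathbf 1\{j=a\}+p_j^2$ and $p_j\le W_j$, we have $\sum_jz_j^2/W_j\le1/W_a+1$. ∎

**Proof of Lemma 1.** Put $c=2\alpha/\gamma$. Draw a threshold $\tau\ge0$ with
$$\Pr(\tau\ge s)=\frac c{c+s}\qquad(s\ge0).$$
Then draw an arm from $u^S$, where $S=\{i:\Delta_i\le\tau\}$. Let $p$ be the law of this arm.

The arm's gap is at most $\min(\tau,B)$, so
$$\langle p,\Delta\rangle\le\int_0^B\frac{c\,ds}{c+s}=c\ln(1+B/c).$$
Arm $a$ belongs to $S$ whenever $\tau\ge\Delta_a$, so
$$W_a(p)\ge\frac1{2\alpha}\cdot\frac c{c+\Delta_a}=\frac1{\gamma(c+\Delta_a)}.$$
Lemma A.2 gives $\phi_\gamma(p;v,G)\le c\ln(1+B/c)+1/\gamma+c$. Finally, $1/\gamma+c\le3\alpha/\gamma$. ∎

The last step is the usual summation [3]. We include a weight $\mu_t$ so that it also covers the decoupled algorithm.

**Lemma A.3 (Summation).** Suppose that $\phi_\gamma(p_t;v_t,G_t)\le D$ for all $t$, where $D\ge0$. Suppose also that $q_t\ge\mu_tp_t$ entrywise, where $\mu_t\in[0,1]$ is fixed before $i_t$ is drawn. If the solver receives labels on $N_t(i_t)$, then
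$$\mathbb E\sum_t\mu_t\rho_t(p_t)\le TD+\frac\gamma4\mathrm{Reg}_{\mathrm{Sq}}.$$

*Proof.* Take $f=f_t$ in the definition of $\phi_\gamma$ and multiply by $\mu_t$. Since $\mu_tW_j(p_t)\le W_j(q_t)$,
$$\mu_t\rho_t(p_t)\le D+\frac\gamma4\sum_jW_j(q_t)(f_{t,j}-v_{t,j})^2.$$
The last sum is the expectation of $\sum_{j\in N_t(i_t)}(f_{t,j}-v_{t,j})^2$ over $i_t\sim q_t$. Sum over $t$ and apply Assumption 2. ∎

**Proof of Theorem 2.** Apply Lemma A.3 with $\mu_t=1$ and with $D$ from Lemma 1. Here $B=1$, but we use only $B\le3\sqrt{\mathrm{Reg}_{\mathrm{Sq}}}$. This gives $B\gamma/\alpha\le3\sqrt T$, so
$$TD+\frac\gamma4\mathrm{Reg}_{\mathrm{Sq}}\le\Big(\frac{13}4+2\ln\big(1+\tfrac32\sqrt T\big)\Big)\sqrt{\alpha T\,\mathrm{Reg}_{\mathrm{Sq}}}\le U.\tag{3}$$
∎

**Remark A.4 (Variants in [1]).**

- *Unbounded predictions.* Finiteness of $\phi_\gamma$ at $p_t$ forces every $W_j(p_t)>0$. Each arm may thus be observed, so Assumption 2 gives $|v_{t,j}-f_{t,j}|\le\sqrt{\mathrm{Reg}_{\mathrm{Sq}}}$ for all $j$. Hence $B\le3\sqrt{\mathrm{Reg}_{\mathrm{Sq}}}$ and (3) stands.
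- *Sampled graphs.* The objective in [1] weights each realized edge by its sampling probability. The weight is $1$ for the deterministic graphs treated in their proof. Under their sigmoid rule it lies in $[\frac12,1]$ when correlations are at most $1$. Their objective then lies between $\phi_\gamma$ and $\phi_{\gamma/2}$, which costs at most a factor of $2$.
- *The restriction $\gamma\ge4$.* If our $\gamma$ is below $4$, then $U>T$ and the bound holds for any tuning.
- *A probability floor.* None is needed. Playing $(1-K\epsilon)p_t+\epsilon\mathbf 1$ adds at most $K\epsilon T$, by Lemma A.3.

### A.2 The decoupled algorithm

**Proof of Proposition 4(a).** SquareCB's distribution satisfies $\langle p,\Delta\rangle\le(K-1)/\gamma_1$ and $1/p_a\le K+\gamma_1\Delta_a$ for every $a$. For the graph with only self-loops, Lemma A.2 therefore gives $\phi_{\gamma_1}\le2K/\gamma_1$. Now $\rho_t(q_t)=\sum_m\mu_{t,m}\rho_t(p_{t,m})$. Applying Lemma A.3 to each expert, with its own graph, yields
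$$\mathbb E[\mathrm{Reg}_T]\le\frac{2KT}{\gamma_1}+\frac{\gamma_1}4\mathrm{Reg}_{\mathrm{Sq}}+U=\widetilde O\big(\sqrt{KT\,\mathrm{Reg}_{\mathrm{Sq}}}\big).\qquad∎$$

**Proof of Proposition 4(b).** Use the single context $x=1$ and the complete graph. Arm 1 always pays $1$, and every other arm always pays $2/3$. All surrogates are $0$, so $b_j=-f^\star(x,j)$ and $\varepsilon_n=0$. Let $\mathcal F=\{f^\star\}$, and let both solvers return $f^\star$. Then $\rho_t(p_{t,2})\le\phi_\gamma(p_{t,2};f_t,G_t)$, so $R_2\le U$ by Lemma 1 and (3).

We claim that weight $(1,h)$ is always at least weight $(2,h)$, for every $h$. This holds initially. Assume it in round $t$, so that $\mu_{t,1}\ge\frac12$. It suffices to show that $\hat\ell_{t,1,h}\le\hat\ell_{t,2,h}$.

If $i_t=1$, the left side is $0$ and the right side is nonnegative. Otherwise write $a=p_{t,1,i_t}\le\frac12$, $b=p_{t,2,i_t}$ and $q=q_{t,i_t}$. Then
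$$\hat\ell_{t,1,h}=\frac a{3(q+h)},\qquad\hat\ell_{t,2,h}=\frac{3-2b}{3(1+h)}.$$

- If $b\ge a$, then $q\ge a$, so $\hat\ell_{t,1,h}\le\frac1{3(1+h)}\le\hat\ell_{t,2,h}$.
- If $b<a$, then $b<\frac12$ and $q\ge a/2$, so $\hat\ell_{t,1,h}\le\frac2{3(1+h)}\le\hat\ell_{t,2,h}$.

This proves the claim. SquareCB thus keeps at least half the weight in every round. Since $K$ and $\gamma_1$ are both at most $\sqrt{KT}$,
$$\mathbb E[\mathrm{Reg}_T]\ge\frac T2\cdot\frac{K-1}{K+\gamma_1/3}\cdot\frac13=\frac{T(K-1)}{2(3K+\gamma_1)}\ge\frac{\sqrt{KT}}{16}.\qquad∎$$

The lower bound holds for arbitrary $p_{t,2}$. We may therefore give $p_{t,2}$ the floor $\epsilon=1/(3KT)$, which adds less than $1$ to $R_2$. The distribution $p_{t,1}$ already meets this floor, so the minimum-probability assumption of [1] is satisfied too. If $\hat\ell_{t,2,h}$ is read as using the surrogate on the played arm as well, it only increases.

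**Proof of Theorem 5.** Put $\hat\ell_{t,m}=\mathbf 1\{m_t=m\}(1-r_{t,i_t})/\mu_{t,m}$, and let $Z_t$ be the total weight before round $t$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\ln(1+x)\le x$, we get for each $k\in\{1,2\}$
$$-\eta\sum_t\hat\ell_{t,k}-\ln2\le\ln\frac{Z_{T+1}}{Z_1}\le\sum_{t,m}\mu_{t,m}\Big(-\eta\hat\ell_{t,m}+\frac{\eta^2}2\hat\ell_{t,m}^2\Big).$$
Condition on everything before the draws of round $t$. Then $\hat\ell_{t,m}$ has mean $1-\langle\pi_{t,m},f_t\rangle$, and $\mu_{t,m}\hat\ell_{t,m}^2$ has mean at most $1$. Taking expectations and dividing by $\eta$ gives
$$\mathbb E[\mathrm{Reg}_T]-\mathbb E\sum_t\rho_t(\pi_{t,k})\le\frac{\ln2}\eta+\eta T\le2\sqrt T.$$

For $\kappa=0$ this is (a). For $\kappa=\frac12$ we have $q_t\ge\frac12p_{t,2}$, so Lemma A.3 and (3) give $R_2\le2U$. Taking $k=2$ proves (b). ∎

## Appendix B: Discussion and Limitations

**How strong is Assumption 2?** For $T\ge K\ge2$, every bandit algorithm has expected regret $\Omega(\sqrt{KT})$ on some instance with independent Bernoulli rewards [10; 11, Section 3.3]. Give these instances one context, the complete graph, and surrogates equal to $0$. Then $\alpha=1$ and $\varepsilon_n=0$, but the surrogates carry no information, so the lower bound persists.

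By Theorem 2, a solver that sees only the data and satisfies Assumption 2 on all these instances must have $\mathrm{Reg}_{\mathrm{Sq}}=\Omega(K/\ln^2T)$. The instances are linear with dimension $d=1$. So the value $\mathrm{Reg}_{\mathrm{Sq}}=O(d\log(T/d))$ used in Corollaries 4.8 and 4.10 of [1] is not attainable in general.

**A weaker oracle.** Suppose the solver is trained on the raw surrogates and need only predict their means $g_t=f_t+b$. Precisely, assume that its predictions $\hat g_t\in[0,1]^K$ satisfy
$$\mathbb E\sum_t\sum_{j\in N_t(i_t)}(\hat g_{t,j}-g_{t,j})^2\le\mathrm{Reg}_{\mathrm{Sq}}.\tag{4}$$
Assume also that rewards and surrogates keep their stated means when we further condition on $G_t$ and $i_t$. The labels are then unbiased for $g_t$, so (4) follows from an ordinary square-loss regret bound for a class containing $f^\star+b$. For linear models this means adding one intercept per arm.

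**Proposition B.1.** With (4) in place of Assumption 2, there is an algorithm with $\mathbb E[\mathrm{Reg}_T]\le U+9\sqrt{KTL}$, where $L=\ln(2KT^2)$.

*Proof.* We use a standard confidence bound for each bias. Suppose arm $i$ was played $n\ge1$ times before round $t$, and let $\bar b$ be the average of $s_{\tau,i}-r_{\tau,i}$ over those plays. Set $l_{t,i}=\max\{-1,\bar b-\sqrt{2L/n}\}$. For $n=0$, set $l_{t,i}=-1$. Play a minimizer of $\phi_\gamma(\cdot\,;\hat g_t-l_t,G_t)$, with $\gamma$ as in Theorem 2.

These predictions lie in $[-1,2]$. Their error against $u_t=g_t-l_t$ is $\hat g_t-g_t$, and $u_t$ is fixed before the draw. So the proof of Theorem 2, with $u_t$ in place of $f_t$ and (4) in place of Assumption 2, gives
$$\mathbb E\sum_t\big(\max_au_{t,a}-u_{t,i_t}\big)\le U.$$

The observed differences $s_{\tau,i}-r_{\tau,i}$ lie in $[-1,1]$ and have conditional mean $b_i$. By the Azuma–Hoeffding inequality, the average of the first $n$ of them deviates from $b_i$ by more than $\sqrt{2L/n}$ with probability at most $2e^{-L}$. Take a union bound over $i$ and $n$. With probability at least $1-1/T$, every $z_{t,i}=b_i-l_{t,i}$ lies in $[0,\min\{2,2\sqrt{2L/n}\}]$.

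Since $u_t=f_t+z_t$, on this event
$$\max_af_{t,a}-f_{t,i_t}\le\big(\max_au_{t,a}-u_{t,i_t}\big)+z_{t,i_t}.$$
The bracket is always nonnegative. If arm $i$ is played $T_i$ times in all, then on the same event
$$\sum_tz_{t,i_t}\le2\min\{K,T\}+4\sqrt{2L}\sum_i\sqrt{T_i}\le(2+4\sqrt{2L})\sqrt{KT}.$$
The complementary event contributes at most $1$ to the expected regret. Adding the three contributions proves the bound. ∎

The $\sqrt{KT}$ term is necessary, because (4) holds with zero error on the Bernoulli instances above. When $\mathrm{Reg}_{\mathrm{Sq}}\ge K/\alpha$, this term is absorbed and the rate (2) is attained under the weaker oracle too. This covers the usual bound $\mathrm{Reg}_{\mathrm{Sq}}=\Theta(Kd\log T)$ for $K$ separately parametrized linear arms.
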